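\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{theorem}[thm]{Theorem}

\title{\bf Chaotic Bursting of a Driven Neurooscillator for Most Values of a Strong Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two unidirectionally coupled generalized Hutchinson equations with monotone rational nonlinearities and a large parameter $\lambda$. The first neuron moves along its relaxation cycle. The second has a fading mode when its mean growth rate vanishes in the relay limit. We take this rate small and positive, the delay longer than the limiting period of the first neuron and not a multiple of it, and the feedback strength $\beta$ in a segment above an explicit threshold. We prove that the second neuron bursts chaotically for all $\beta$ outside a set of measure $O(\lambda^{-1}\ln^6\lambda)$. Namely, in each family of rescaled small initial functions, all solutions except a fraction $e^{-\sqrt\lambda/C}$ have a positive lower Lyapunov exponent. As $\lambda\to\infty$, their statistics over the whole half-line approach those of an explicit piecewise linear circle map. In general, the bound on the exceptional parameters is optimal up to the logarithm. The proof contains a self-contained parameter exclusion of Benedicks--Carleson type for a noninvertible map in a Banach space.
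\end{abstract}

\noindent\textbf{Keywords:} delay differential equation, generalized Hutchinson equation, large parameter, relay limit, chaotic bursting, Lyapunov exponent, parameter exclusion.

\section{Introduction}

A scalar delay equation with a large parameter can reproduce the spikes of a nerve cell and still be studied analytically. The basic example is the generalized Hutchinson equation
\begin{equation}\label{master}
\dot u=\lambda f_\alpha(u(t-1))u,
\end{equation}
which has a stable cycle with one exponentially high spike per period \cite{KMR}. Related equations describe networks of neurons and the bursting effect, in which groups of spikes alternate with pauses \cite{GKR13,GKR15}. The usual analysis has two stages. One solves the relay equation that arises for $\lambda^{-1}\ln u$ as $\lambda\to\infty$, and then proves a correspondence theorem for finite $\lambda$; see \cite{KMR97,GKR15}. Such theorems concern cycles and other structurally stable objects, or finite intervals of time.

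Preobrazhenskaia and Zelenova \cite{PZ} asked what new behavior a single one-way connection can create. They let the neuron (\ref{master}) drive a second one,
\begin{equation}\label{slave}
\dot v=\lambda\bigl(f_\beta(v(t-h))+g(u(t))\bigr)v.
\end{equation}
Starting from the relay solution of \cite{Z}, they constructed a fading mode, in which the second neuron fires several times and falls silent. In their setting the growth rate of a small solution averages to zero in the relay limit. They proved that the silence is permanent when the remaining drift of $\ln v$ is negative, and raised the question of a positive drift.

Here we make the mean growth rate small and positive, and take the delayed feedback strong. The neuron then fades and fires again forever, and the relay limit of this process is an expanding circle map with two corners. For finite $\lambda$ the corners become smooth folds, and for some parameters the folds create stable cycles. Hence no correspondence theorem can hold for all parameters. We prove one that holds for most parameters and for infinite time.

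Equation (\ref{master}) alone has no chaotic solutions when $f_\alpha$ is monotone \cite{MPS}. For nonmonotone feedback, chaos was proved for step functions \cite{HM}, for specially constructed smooth functions \cite{LW}, and recently, with computer assistance, for the Mackey--Glass equation \cite{HLM}. The last two results give a chaotic invariant set and do not say whether a typical solution is chaotic. For a periodically driven relay equation, bifurcations of a piecewise linear return map were studied in \cite{RKA}. For maps with folds, chaos on a parameter set of positive measure goes back to Jakobson \cite{J} and to Benedicks and Carleson \cite{BC}. The theory of Wang and Young \cite{WY} covers finite-dimensional embeddings close to a fixed smooth family of one-dimensional maps, and it reaches some parabolic equations through a center manifold \cite{LWY}. Our return map is infinite-dimensional and noninvertible, its limit is not smooth, and we need a parameter set of asymptotically full measure. We therefore prove the required exclusion theorem directly.

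The aim of this work is to show that chaotic bursting is the typical behavior of (\ref{slave}) in the regime described, and that the relay limit predicts its statistics. The precise statement is Theorem~\ref{main} in Section~3.

\section{Formulation of the problem}

We use the nonlinearities proposed in \cite{PZ}:
$$f_\alpha(u)=\frac{\alpha(1-u)}{\alpha+u},\qquad g(u)=\frac{\xi(u-\eta)}{u+\xi},\qquad \alpha,\beta,\xi>0,\quad\eta>1.$$
Put
$$t^*=\frac{1+\alpha}{\alpha},\qquad T^*=\frac{(1+\alpha)^2}{\alpha},\qquad\eta_0=1+\frac{1+\xi}{\alpha}.$$
Let $x^*$ be the $T^*$-periodic function equal to $t$ on $[-\alpha,1]$ and to $-\alpha(t-t^*)$ on $[1,t^*+1]$. By \cite{KMR}, for large $\lambda$ equation (\ref{master}) has a stable cycle $u_\lambda$ whose period $T$ tends to $T^*$, and $\lambda^{-1}\ln u_\lambda\to x^*$ uniformly on bounded intervals. From now on $u=u_\lambda$ in (\ref{slave}).

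For the equation linearized at $v=0$, the drift of $\ln v$ over one period is
\begin{equation}\label{drift}
d=\lambda\int_0^T\bigl(1+g(u_\lambda(t))\bigr)dt=\lambda\bigl((1+\alpha)(\eta_0-\eta)+o(1)\bigr).
\end{equation}
The paper \cite{PZ} treats $\eta=\eta_0$. We fix $\eta$ slightly below $\eta_0$, so that $d$ is of order $\lambda$.

Let $t_0$ be the point near $t^*$ at which $g(u_\lambda(t_0))=-1$. The linearized solution has its peaks at the times $t_0+kT$. We say that $v$ has a \emph{spike} with number $k$ if $v(t_0+kT)>1$. A \emph{burst} is a maximal run of spikes with consecutive numbers. If the $m$th burst begins with number $k$, its \emph{phase} is
$$\theta_m=d^{-1}\ln v(t_0+kT)\bmod1.$$

The neuron starts from rest. Take any $\varphi\in C[-h,0]$ with
\begin{equation}\label{rest}
0<\varphi(t)\le\exp\bigl(-\lambda((1+\xi)t^*+1)\bigr).
\end{equation}
For $s\in[0,1]$, let $v(t,s)$ be the solution of (\ref{slave}) with the initial function $e^{-\lambda s}\varphi$. We study these solutions as $t\to+\infty$ for a fixed large $\lambda$.

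\section{Main result}

Let $(n-1)T^*<h<nT^*$ with an integer $n\ge2$, and put
$$c=(1+\beta)c_0,\qquad c_0=\frac1{1+\xi}+\frac1{\eta-1}.$$
In the relay limit, a spike of height $e^{w}$ lowers $\ln v$ by $cw$ after the delay $h$. For $c\ge n+3$, a burst with phase $\theta\in[0,1]$ has logarithmic heights $\theta,\dots,\theta+n-1$ in units of $d$. They are followed by $n-(c-1)\theta$ if this number is positive. The total inhibition and the next phase are therefore
\begin{equation}\label{R}
\begin{aligned}
W_c(\theta)&=c\Bigl(n\theta+\frac{n(n-1)}2+\bigl(n-(c-1)\theta\bigr)_+\Bigr),\\
R_c(\theta)&=\theta-W_c(\theta)\bmod 1.
\end{aligned}
\end{equation}
We take (\ref{R}) as a definition. The circle map $R_c$ is continuous and has corners at $0$ and $\theta_c=n/(c-1)$. Its slope is $c^2-(n+1)c+1\ge11$ on $(0,\theta_c)$ and $1-cn\le-9$ on $(\theta_c,1)$. Also $W_c\ge W_c(\theta_c)\ge3n+4$.

\begin{lemma}\label{acim}
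For $c\ge n+3$ the map $R_c$ has a unique absolutely continuous invariant probability measure $\mu_c$. Its density is positive almost everywhere and is bounded locally uniformly in $c$. The measure $\mu_c$ is weakly continuous in $c$.
\end{lemma}
\begin{proof}
By \cite{LaY,LiY}, the absolutely continuous invariant probabilities of a piecewise expanding map are the convex combinations of a finite nonempty set of ergodic ones, and their densities have bounded variation. The Lasota--Yorke bound on the variation is locally uniform in $c$, since $|R_c'|\ge9$ and the lengths of the branches are bounded below.

An arc with at most one corner is lengthened by a factor of at least $9/2$, and each full branch covers the circle. Hence some image of any arc is the whole circle. Every invariant density is positive on an arc, and thus almost everywhere. This gives uniqueness. Continuity follows from uniqueness and the bound on the densities.
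\end{proof}

The Lyapunov exponent of the relay dynamics per unit of time is
$$\chi_c=\frac{\int\ln|R_c'|\,d\mu_c}{T^*\int W_c\,d\mu_c}>0.$$

\begin{theorem}\label{main}
Let $\alpha,\xi>0$, $n\ge2$ and $(n-1)T^*<h<nT^*$. Let $B\subset(0,\infty)$ be a segment on which
$$(1+\alpha)(1+\beta)\ge(n+3)(1+\xi).$$
There is $\varepsilon_0>0$ such that, for each $\eta\in(\eta_0-\varepsilon_0,\eta_0)$, there are constants $C,\lambda_0$ and a function $\epsilon(\lambda)\to0$ with the following properties for $\lambda>\lambda_0$.
\begin{enumerate}
\item For all $\beta\in B$, all $\varphi$ satisfying (\ref{rest}) and all $s\in[0,1]$, the solution has infinitely many bursts. Each has $n$ or $n+1$ spikes.
\item There is a set $B_\lambda\subset B$ with $|B\setminus B_\lambda|\le C\lambda^{-1}\ln^6\lambda$ such that the following holds. For every $\beta\in B_\lambda$, every $\varphi$ satisfying (\ref{rest}), and all $s$ outside a set of measure at most $e^{-\sqrt\lambda/C}$:
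\begin{enumerate}
\item the lower and upper limits of
$$\frac1t\ln\max_{t-h\le t'\le t}\bigl|\partial_s\ln v(t',s)\bigr|\quad\text{as }t\to+\infty$$
are positive and lie within $\epsilon(\lambda)$ of $\chi_c$;
\item every weak limit point of $m^{-1}\sum_{i=1}^m\delta_{\theta_i}$ as $m\to\infty$ lies within $\epsilon(\lambda)$ of $\mu_c$ in the Kantorovich metric.
\end{enumerate}
\end{enumerate}
\end{theorem}

Time tends to infinity here before $\lambda$ does. For these solutions the long-run proportion of bursts with $n+1$ spikes is $\mu_c([0,\theta_c])+o(1)$. Since $\mu_c$ has full support, the phases spread over the whole circle as $\lambda\to\infty$. The chaos is thus visible both in the number of spikes and in the length of the pauses.

The exceptional parameters cannot be avoided.

\begin{theorem}\label{sharp}
Under the conditions of Theorem~\ref{main}, suppose that $cn(n+1)/2$ is an integer at an interior point of $B$. Then for large $\lambda$ the segment $B$ contains an interval of length at least $1/(C\lambda)$ on which (\ref{slave}) has an exponentially stable periodic solution. For each $\varphi$ satisfying (\ref{rest}), it attracts $v(\cdot,s)$ for a set of $s$ of measure at least $1/(C\lambda)$. In particular, $|B\setminus B_\lambda|\ge1/(C\lambda)$.
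\end{theorem}

Both theorems are proved in the next section. Section~4.1 reduces the equation to a return map. Sections~4.2--4.4 show that an orbit passing near a fold regains its expansion, provided all approximate critical values have growing derivatives. Section~4.5 proves that this condition holds for most parameters. This scheme is due to Benedicks and Carleson \cite{BC}. As in the work of Tsujii \cite{Ts} and Takahasi \cite{Ta}, we cover the parameters at which the condition first fails. The probabilities are estimated by a weighted count of intervals, modeled on the Lasota--Yorke inequality.

\section{Proof of Theorems \ref{main} and \ref{sharp}}

Below, $C$ denotes constants independent of $\lambda$, and $A\asymp A'$ means $A/C\le A'\le CA$. The symbol $o(1)$ refers to $\lambda\to\infty$ and is uniform in all points and indices. We write $o(i)$ for $i\cdot o(1)$. Note that $c>n+3$ on $B$, since $\eta<\eta_0$.

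\subsection{The return map}

In this subsection, \emph{negligible} means $O(e^{-\nu\lambda})$ with some $\nu>0$. Move the origin of time to $t_0$. As in \cite{PZ}, we separate the drive from the feedback. Put
$$\Pi(t)=\lambda\int_0^t\bigl(1+g(u_\lambda)\bigr)dt'-\frac{d}{T}\,t,\qquad v=\beta e^{\Pi+w},\qquad\sigma(z)=\frac{e^z}{1+e^z}.$$
The function $\Pi$ is $T$-periodic, and (\ref{slave}) becomes
\begin{equation}\label{w}
\dot w=d/T-\lambda(1+\beta)\,\sigma\bigl(\Pi(t-h)+w(t-h)\bigr).
\end{equation}

Fix $0<\rho<\frac14\min\{1,1/\alpha,\operatorname{dist}(h,T^*\mathbb Z)\}$, and define the windows $\Omega_k=[kT-\rho,kT+\rho]$. On $\Omega_0$ the value $u_\lambda(t-1)$ is exponentially large. By (\ref{master}), $\ln u_\lambda(t)=\ln u_0-\alpha\lambda t$ there up to a negligible term, where $g(u_0)=-1$. So $\Pi(t)+(d/T)t$ differs negligibly on $\Omega_0$ from $H(\lambda t)$, where
$$H(\tau)=\int_0^\tau\bigl(1+g(u_0e^{-\alpha r})\bigr)dr.$$
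The function $H$ is strictly concave and $\max H=H(0)=0$. Its derivative tends exponentially to $1+\xi$ at $-\infty$ and to $1-\eta$ at $+\infty$. Put
$$\psi(w)=\frac1{c_0}\int_{\mathbb R}\sigma(w+H(\tau))\,d\tau.$$

\begin{lemma}\label{psi}
We have $\psi(w)=w_++O(1)$ and $0<\psi(w)\le Ce^w$. All derivatives of $\psi$ are bounded. The first tends exponentially to $0$ at $-\infty$ and to $1$ at $+\infty$, and the higher ones tend exponentially to $0$. For $0<l<1$ the equation $\psi'=l$ has exactly one root, and $\psi''>0$ at this root.
\end{lemma}
\begin{proof}
The substitution $r=-H(\tau)$ gives $\psi(w)=\int\sigma(w-r)k(r)\,dr$. Here $k$ is locally integrable, $k=0$ for $r<0$, $k>1$ for $r>0$, and $k\to1$ exponentially at $+\infty$. This proves the asymptotic statements. If $\psi'(w)=l$, then $\int\sigma'(w-r)(k(r)-l)\,dr=0$. Since $\sigma''=\sigma'(1-2\sigma)$,
$$\psi''(w)=2\int\sigma'(w-r)\bigl(\sigma(w)-\sigma(w-r)\bigr)\bigl(k(r)-l\bigr)\,dr.$$
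Both brackets have the sign of $r$, so $\psi''(w)>0$. Uniqueness of the root follows.
\end{proof}

Let $\mathcal Y=\{y\in C[-h,0]:y(0)=0\}$. To a time $t'$ with $w(t')=-d$ we assign the point $z=(x,y)\in(\mathbb R/d\mathbb Z)\times\mathcal Y$, where
\begin{equation}\label{coord}
x=-d-(d/T)t',\qquad y(\tau)=w(t'+\tau)+d-(d/T)\tau.
\end{equation}
We use the norm $\max\{|x|,|y|\}$ and write $\pi(x,y)=x$. The new parameter is $a=cd$. It ranges over a segment $A$ of length $O(d)$.

\begin{theorem}\label{return}
Let $\varepsilon_0$ be small and $\lambda$ large. A solution starting at $(x,y)$ with $|y|<2$ makes one burst of $n$ or $n+1$ spikes. It returns to the level $w=-d$ at a point $P_a(x,y)$ after the time $T^*W_c(x/d)+o(1)$. Put $F_a(x)=\pi P_a(x,0)$. Then $F_a(x)/d=R_c(x/d)+o(1)$. There are constants $K\ge4$, $Q$ and $\nu>0$ such that, with $b=e^{-\nu d}$, the following holds for $a$ within distance $1$ of $A$.
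\begin{itemize}
\item[\rm(P1)] The map $P$ is $C^3$ in $(a,x,y)$. Its first and second derivatives are bounded by $K$ and its third derivatives by $d^K$. The $C^2$ norm of $P_a(x,y)-(F_a(x),0)$ is at most $b$.
\item[\rm(P2)] The map $F_a$ has exactly two critical points $o_1(a),o_2(a)$, at least $d/K$ apart. If $x$ is at distance $r$ from the nearer one, then $|F_a'(x)|\ge\min\{1,r\}/K$, and $|F_a''(x)|\ge1/K$ when $r\le1/K$.
\item[\rm(P3)] Outside the \emph{zones} $|x-o_i|\le\ln^2d$, the derivative $F_a'$ is within $1/d$ of the corresponding slope of $R_c$, and $|\partial_aF|\le Q$. Moreover, $|(\partial_aF)(o_i)|\ge Q/4$ and $|o_i'(a)|\le Q/8$.
\end{itemize}
\end{theorem}
\begin{proof}
1. Take $|y|<3$ and $-\frac1{n+2}\le x/d\le1-\frac1{2(n+2)}$. This chart covers the circle with an overlap. We work on a time interval of length $(\max W_c+2)T$, where $w\le Cd$ because $\dot w\le d/T$. Outside the windows $\Pi\le-\lambda/C$. Both constants are independent of small $\varepsilon_0$. By (\ref{drift}) we can choose $\varepsilon_0$ so that $e^{\Pi+w}$ is negligible outside the windows.

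Hence $\dot w-d/T$ is negligible outside the sets $\Omega_k+h$. The set $\Omega_k+h$ lies strictly between $\Omega_{k+n-1}$ and $\Omega_{k+n}$. Put $w_k=w(kT)$. The windows with $k<0$ contribute negligibly, since $w_k\le-d/C$ for them. Integrating (\ref{w}), we obtain up to negligible terms
$$w_j=x+jd\quad(0\le j<n),\qquad w_{k+n}=w_{k+n-1}+d-c\psi(w_k)\quad(k\ge0).$$
The numbers $w_1,\dots,w_{n-1}$ and at least one of $w_0,w_n$ exceed $d/C$. Next,
$$w_{n+1}\le nd-(c-1)(x+d)+O(1)\le-d+O(1),$$
and the sequence $w_{n+1},\dots,w_{2n-1}$ decreases. For $t\ge2nT$, and until $w$ passes the level $-d$, we have up to negligible terms $\dot w=d/T$ and $w=\hat F(x)+(d/T)t$, where
\begin{equation}\label{F}
\hat F(x)=x-c\sum_{j=0}^{n-1}\psi(x+jd)-c\psi(\hat w),\qquad\hat w=x+nd-c\psi(x).
\end{equation}
Here $\hat F(x)=x-dW_c(x/d)+O(1)$, with $W_c$ extended periodically. As $W_c\ge3n+4$, this crossing occurs later than $2nT+h$ and more than $3h$ after the start. We use it to define $P_a$. On the overlap, both ends of the chart select the same crossing. Thus $P_a-(\hat F,0)$ is negligible, and the statements about spikes and times follow.

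2. Measure time from the start. Each step of length $h$ in (\ref{w}) integrates a smooth function of the previous step, and each derivative of $\Pi$ is bounded by a power of $\lambda$. Hence the solution after time $2h$, as an element of $C^3$, depends smoothly on $(a,x,y)$, with derivatives bounded by powers of $\lambda$. By the implicit function theorem, $P$ is $C^3$ with such bounds. Interpolation between these bounds and step 1 shows that $P_a-(\hat F,0)$ is negligible in $C^2$ for $|y|<2$. The derivatives of $\hat F$ in $(a,x)$ are bounded. This proves (P1).

3. Up to a term negligible in $C^1$,
$$F_a'(x)=1-cn+c(c-1)\,\psi'(\min\{x,\hat w\}).$$
Lemma~\ref{psi} with $l=(cn-1)/(c(c-1))$ gives (P2) and the first claim of (P3), with $o_1=O(1)$ and $o_2=d\theta_c+O(1)$. Differentiating (\ref{F}), we find up to $o(1)$ that $o_1'=0$, $o_2'=-n/(c-1)^2$ and
$$(\partial_aF)(o_1)=-\frac{n(n+1)}2,\qquad(\partial_aF)(o_2)=-\frac{n(n-1)}2\Bigl(1-\frac2{(c-1)^2}\Bigr).$$
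Outside the zones $\partial_aF=-\partial_cW_c+o(1)$, and $|\partial_cW_c|\le n(n+1)/2$. Hence (P3) holds with $Q=0.55\,n(n+1)$.
\end{proof}

For the initial functions of Section~2 we have $w\le-(n+2)d$ on the initial interval, if $\varepsilon_0$ is small. Until $w$ reaches $-d$, the difference $\dot w-d/T$ is negligible. So is the time integral of the coefficient in the linearization of (\ref{w}). Therefore $\partial_sw+\lambda$ is negligible. The family of solutions reaches the level $-d$ along a $C^1$ curve $z_0(s)=(x_0(s),y_0(s))$ with
\begin{equation}\label{init}
x_0'=-\lambda(1+o(1)),\qquad|y_0|+|y_0'|=o(1).
\end{equation}

\subsection{Derivatives near a fold}

We omit the index $a$ when it is fixed. Fix $\gamma\in(0,1/100]$; it will be chosen in Section~4.5. The constants $C$ do not depend on $\gamma$. For an orbit $z_j=P^jz$ put
$$U_j=DP^j(z)(1,0),\qquad S_j=\prod_{i<j}\max\{4,\|DP(z_i)\|\},\qquad L_j=\ln\frac{S_j}{|U_j|}.$$
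We call $z$ \emph{$r$-good} if $L_j\le\gamma j+1$ for $j\le r$.

Suppose that $L_j\le\gamma j$ for $j\le r$, and move $(a,z)$ by
\begin{equation}\label{move}
e_0=o(1)\,e^{-\gamma r}/S_r.
\end{equation}
By induction $z_j$ moves by at most $Ce_0S_j$, so $U_j$ and $S_j$ change by at most $Ce_0S_j^2$. Hence $|U_j|$ and $S_j$ change by factors $1+o(1)$ for $j\le r$, and the new point is $r$-good.

For two vectors let $|U\wedge V|$ be the supremum of $|l(U)l'(V)-l(V)l'(U)|$ over functionals $l,l'$ of norm at most one. By (P1), $DP$ is within $b$ of an operator of rank at most one. Therefore
\begin{equation}\label{wedge}
|DP\,U\wedge DP\,V|\le Cb\,|U\wedge V|,\qquad|l(U)V-l(V)U|\le\|l\|\,|U\wedge V|.
\end{equation}
The following estimate is in the spirit of the avalanche principle of \cite{GS}.

\begin{lemma}\label{aval}
If $L_i\le\gamma i+3$ for $i<k$, then for $0\le j\le k$
$$\|DP^{k-j}(z_j)\|\le Ce^{2\gamma j}S_j^{-1}\max\{|U_k|,e^{-\gamma k}S_k\}.$$
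\end{lemma}
\begin{proof}
Denote the left side by $N_j$. If $2j\ge k$, use $N_j\le S_k/S_j$. Let $0<2j<k$, and let $V$ be a unit vector at $z_j$. Apply (\ref{wedge}) with a norming functional of $U_{2j}$. We obtain $DP^jV=tU_{2j}+V'$, where $|V'|\le(Cb)^j$ and $|t|\le S_{2j}/(S_j|U_{2j}|)\le Ce^{2\gamma j}/S_j$. So
$$N_j\le Ce^{2\gamma j}S_j^{-1}|U_k|+(Cb)^jN_{2j}.$$
Downward induction proves the claim for $j\ge1$. Finally, $N_0\le KN_1$.
\end{proof}

Let $y=\Gamma(x)$ be a curve over an interval, with $|\Gamma|\le1$, $|\Gamma'|\le1$ and $|\Gamma''|\le d^4$. Put
$$z(x)=P(x,\Gamma(x)),\qquad V_j(x)=\frac{d}{dx}P^jz(x).$$
In the next lemma $U_j$ and $S_j$ refer to the orbit of $z(x)$.

\begin{lemma}\label{fold}
There is a constant $\rho_0>0$ with the following property. Suppose that $z(x_*)$ is $r$-good, $r\ge2$, and $|V_j(x_*)|\le d^{-j-1}$ for $0\le j\le r$. Let $p$ maximize $|U_j(x_*)|$ over $j\le r$. Put
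$$\Theta(x)=\pi P^pz(x),\qquad\rho_r=\rho_0e^{-\gamma r}S_r(x_*)^{-1/2}.$$
Then $p\ge r/2$, and for $|x-x_*|\le\rho_r$ and $j\le p$
$$|\Theta''(x)|\asymp|U_p(x_*)|\ge e^{-\gamma r-1}S_r(x_*),\qquad|V_j(x)|\le C|\Theta'(x)|+b^{(j+1)/2}.$$
\end{lemma}
\begin{proof}
At $x_*$ we have $S_p\ge|U_p|\ge e^{-\gamma r-1}S_r$, which gives $p\ge r/2$.

Consider an interval around $x_*$, of radius at most $\rho_r$, on which $|\Theta''|\le4K|U_p(x_*)|$ and on which $|U_j|,S_j$ for $j\le p$ stay within a factor $2$ of their values at $x_*$. Lemma~\ref{aval} applies there. The $y$-component of $U_p$ is at most $b|U_{p-1}|$, so $|\pi U_p|=|U_p|$. Apply (\ref{wedge}) with $l=\pi DP^{p-j}(z_j)$, using $|U_j\wedge V_j|\le(Cb)^{j+1}$. This gives
$$|V_j|\le|\Theta'|\frac{|U_j|}{|U_p|}+b^{(j+1)/2}\le C|x-x_*|S_j+CK^jd^{-j-1}.$$
The first inequality is the last claim of the lemma. By the chain rule and Lemma~\ref{aval}, the logarithmic derivatives of $|U_j|$ and $S_j$ are at most
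$$C\sum_{i<p}e^{2\gamma i}|V_i|\le C\rho_0^2/\rho_r+o(1).$$
Also
$$\Theta''=\pi DP^p(z)z''+\sum_{i<p}\pi DP^{p-i-1}(z_{i+1})D^2P(z_i)(V_i,V_i),$$
where $z''=(F'',0)+O(bd^4)$. Hence
$$\frac{|\Theta''-F''\pi U_p|}{|U_p|}\le o(1)+C\sum_{i<p}\frac{e^{2\gamma i}|V_i|^2}{S_i}\le o(1)+C\rho_0^2.$$
Since $|V_0(x_*)|\le1/d$, property (P2) gives $1/K\le|F''|\le K$ for small $\rho_0$. For small $\rho_0$, therefore, the assumed bounds hold strictly at $x_*$ and improve on the interval. By continuity they hold for all $|x-x_*|\le\rho_r$.
\end{proof}

A pair $(z,V)$ with $V\ne0$ has an \emph{$(m,\Lambda)$-past} if it is the image of a pair $(z_{-m},V_{-m})$ under the tangent map of $P^m$, and $|DP^jV_{-m}|\le\Lambda|V|$ for $0\le j\le m$.

\begin{lemma}\label{sheet}
There is a constant $C_1$ with the following property. Let $(z,V)$ have an $(m,\Lambda)$-past for $P_{a_0}$, where $m\ge1$, $\Lambda\le3d$ and $|y_{-m}|\le1$. For $|a-a_0|,|x-\pi z|\le d^{-C_1m}$, the $P_a^m$-image of a short segment of the line $z_{-m}+tV_{-m}$ is a graph $y=\Gamma(a,x)$ with
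$$|\Gamma_x|\le1,\qquad|\Gamma_a|,\ |\Gamma_{xx}|\le d^4,\qquad\|\Gamma\|_{C^3}\le d^{Cm}.$$
Its tangent vectors have $(m,\Lambda+1)$-pasts.

Let another pair $(\tilde z,\tilde V)$ have an $(m,3d)$-past for $P_{\tilde a}$, with $(\tilde a,\tilde z_{-m})$ within $d^{-2C_1m}$ of $(a_0,z_{-m})$. Then $\tilde z$ and the slope of $\tilde V$ are within $b^{m/3}$ of the point and the slope of $\Gamma(\tilde a,\cdot)$ over $\pi\tilde z$.
\end{lemma}
We call $\Gamma$ the \emph{sheet} of this past.
\begin{proof}
Let $|V|=1$. For $\vartheta\in[0,1]$ put
$$Z_j=P_a^j\bigl(z_{-m}+\vartheta(\tilde z_{-m}-z_{-m})+tV_{-m}\bigr),\qquad E_j=\partial_tZ_j.$$
The derivatives of $Z_j$ up to order three are at most $d^{Cm}$. So for large $C_1$ the vectors $E_j$ vary by at most $d^{-2}$ on the region needed. This gives the claim about pasts. The $y$-component of $E_m$ is $O(bd)$, so $Z_m$ traces graphs $\Gamma^\vartheta$, and $\Gamma=\Gamma^0$. By (\ref{wedge}),
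$$|E_{j+1}\wedge\partial_tE_{j+1}|\le Cb\,|E_j\wedge\partial_tE_j|+Cd^3.$$
Hence $|\Gamma^\vartheta_{xx}|\le Cd^3$. The same recursion for $|E_j\wedge\partial_aZ_j|$ bounds $\Gamma_a$.

Further, $|\partial_\vartheta\Gamma^\vartheta|\le2|E_m\wedge\partial_\vartheta Z_m|\le(Cb)^m$. Interpolation with the bound on $\Gamma^\vartheta_{xx}$ gives $|\Gamma^1_x-\Gamma^0_x|\le b^{2m/5}$. The point $\tilde z$ lies on $\Gamma^1$. At this point $|\tilde V\wedge E_m|\le Cd^2(Cb)^m|\tilde V|$, which compares the slopes.
\end{proof}

\subsection{Critical pairs and returns to the zones}

Let $A_0$ be the set of $a\in A$ for which the points $F_a^{k+1}(o_i)$, $0\le k\le\ln^2d$, $i=1,2$, are farther than $\ln^4d$ from both critical points.

\begin{lemma}\label{start}
We have $|A\setminus A_0|\le C\ln^6d$.
\end{lemma}
\begin{proof}
Fix $i$ and put $x_k(a)=F_a^{k+1}(o_i(a))$. Let $J$ be a component of the set on which $x_0,\dots,x_{k-1}$ keep the required distance. By (P3), $|x_0'|\ge Q/4$ and $|x_{j+1}'|\ge8|x_j'|-Q\ge4|x_j'|$ for $j<k$. So the derivatives of $x_j-o_1$ and $x_j-o_2$ are at least $|x_j'|/2$ in modulus, and $|J|\le Cd\,4^{-k}$. The ratio $x_{j+1}'/x_j'$ equals a slope of $R_{a/d}$ up to $O(4^{-j}+1/d)$. Hence $|x_k'|\asymp m_J:=\inf_J|x_k'|$ on $J$.

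The point $x_k$ meets a critical point at most $2+C|J|m_J/d$ times on $J$. Therefore $\Sigma_k=\sum_J1/m_J$ satisfies $\Sigma_{k+1}\le\frac34\Sigma_k+C$, and so $\Sigma_k\le C$. Step $k$ removes a set of measure at most $C(\Sigma_k+1)\ln^4d$.
\end{proof}

Let $M$ be a large integer, chosen in Section~4.5 independently of $\gamma$ and $d$. A pair $(z,V)$ with $\pi V=|V|=1$ is \emph{critical of order $q$} if
$$|DP^j(z)V|\le b^{j/4}\quad(1\le j\le q)$$
and, when $q\ge2$, it has an $(Mq,3d)$-past. It is then critical of all lower orders. We call $Pz$ its \emph{value}. The condition on the parameter is the following.
\begin{itemize}
\item[$(G_N)$] $a\in A_0$, and for each $k\le N$ the value of every critical pair of order $\lceil k/\sqrt d\,\rceil$ satisfies $L_k\le\gamma k$.
\end{itemize}

Every $a\in A_0$ satisfies $(G_N)$ for $N\le\ln^2d$. Indeed, by (P2) a critical value is within $Cb^{1/4}$ of some $(F_a(o_i),0)$. Its orbit avoids the zones for $\ln^2d$ steps, and each step adds $O(b)$ to $L_k$.

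For a critical pair of order $q$ we have $|DP^{j+1}V|\le K^jb^{q/4}$ when $j\ge q$. Hence $|DP^{j+1}V|\le\frac12d^{-j-1}$ for all $j\le q\sqrt d$. Under $(G_N)$, Lemma~\ref{fold} therefore applies to a sheet through the pair for every $r$ with $2\le r\le\min\{q\sqrt d,N\}$.

Put $\Delta=\lfloor\sqrt d/8\rfloor$ and $j_0=\lfloor\ln\ln d/(2\ln K)\rfloor$.

\begin{lemma}\label{bind}
There is $\kappa\in(0,1)$, depending only on $K$, with the following property. Let $a$ satisfy $(G_N)$, and let $j_1$ be an integer with $j_0\le j_1\le N/2$. Let $z_0(s)$, $s\in J$, be a $C^1$ curve with
$$|x_0-o_i|\le2\ln^2d,\qquad|y_0|\le1,\qquad|y_0'|\le|x_0'|\ne0.$$
If $j_1>4\Delta$, assume also that it is the $P^m$-image of a $C^1$ curve in $\{|y|\le1\}$, where $m\ge Mj_1/\Delta$, and that this gives its tangent vectors $(m,2d)$-pasts. Put $z_k=P^kz_0$.

Then $J$ splits into a \emph{remainder}, on which $x_0$ varies by at most $2e^{-j_1}$, and intervals with a \emph{depth} $j\in[j_0,j_1]$ and a \emph{duration} $\tau\le2j$. There are at most six intervals of each depth. On each of them $x_\tau$ varies by at most $\ln^4d$, and
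$$|x_\tau'|\ge2e^{\kappa j}|x_0'|,\qquad|z_k'|\le C|x_\tau'|\quad(0\le k\le\tau).$$
\end{lemma}
\begin{proof}
1. Parametrize the curve by $x=x_0$. Give the two parts with $|x-o_i|\ge e^{-j_0}$ the depth $j_0$ and the duration $2j_0$. Since $K^{2j_0}\le\ln d$ and $a\in A_0$, their next $2j_0$ iterates avoid the zones. The expansion is at least $e^{-j_0}8^{2j_0-1}/(2K)$, and the claims follow.

2. We treat the rest in stages $q=1,2,4,\dots$ At stage $q$ we have an interval $I_q$, a sheet, and a critical pair of order $q$ tangent to the sheet over a point $x^{(q)}$. The $P$-images of the curve and of the sheet are $Cb^{q/3}$-close in $C^1$ over $I_q$. For $q\ge2$, the interval $I_q$ is within $e^{-q\Delta}$ of $x^{(q)}$. At the first stage we take $\Gamma=0$ and $x^{(1)}=o_i$.

Give the depth $j$ to the parts of $I_q$ with $e^{-j-1}<|x-x^{(q)}|\le e^{-j}$, for $j<\min\{4q\Delta,j_1\}$. Apply Lemma~\ref{fold} at $x^{(q)}$ with the largest $r$ such that $\rho_r\ge e^{-j}$. Since $1/K\le\rho_{r+1}/\rho_r\le1/2$, we have $j/C\le r\le j/\ln2$ and $|x-x^{(q)}|\asymp\rho_r$. In particular, this $r$ is admissible. We obtain
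$$|\Theta'(x)|\ge C^{-1}e^{-2\gamma r}S_r^{1/2}-1\ge3e^{\kappa j},\qquad|V_k|\le C|\Theta'|\quad(k\le p).$$
The function $\Theta$ varies by at most $C\rho_r^2S_r+1\le C$. Take $\tau=p+1$. Passing from the sheet to the curve introduces errors of at most $CK^{3\tau}b^{q/3}=o(1)$, because $\tau\le q\sqrt d$. This proves the estimates on these parts.

3. If $j_1\le4q\Delta$, what is left is the remainder. Otherwise it is an interval $I_{2q}$ within $e^{-4q\Delta}$ of $x^{(q)}$. If it is nonempty, choose $x_*\in I_{2q}$. Take the sheet of the past of length $2Mq$ of the curve at $x_*$. The corresponding preimage of $I_{2q}$ has diameter at most $4de^{-4q\Delta}$. So Lemma~\ref{sheet} gives the required closeness over $I_{2q}$.

Compare $x_*$ on the new sheet with $x^{(q)}$ on the old one. By (\ref{move}), the image of the new point is $4q$-good. For $k\le4q$, the two vectors $V_k$ differ by at most $K^{Cq}e^{-4q\Delta}$. Hence Lemma~\ref{fold} applies at $x_*$ with $r=4q$. It gives $p\ge2q$ and $|\Theta''|\ge1/C$, while $|\Theta'(x_*)|\le K^{Cq}e^{-4q\Delta}$. Thus $\Theta'$ has a zero $x^{(2q)}$ within $e^{-3q\Delta}$ of $x_*$. At this zero $|V_k|\le b^{(k+1)/2}$ for $k\le p$, so we have a critical pair of order $2q$. This starts the next stage. Each depth occurs in at most two stages.
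\end{proof}

\subsection{Subdivision of a curve}

Consider curves $z_k(s)=(x_k(s),y_k(s))$, $k\ge k_0$, with $z_{k+1}=Pz_k$. A \emph{cell} is an interval $J$ with a time $k$, a total depth $D$ and a weight $\omega$, such that on $J$
$$|y_k'|\le|x_k'|,\qquad|z_l'|\le d\,|x_k'|\quad(k_0\le l\le k),\qquad|x_k'|\ge e^{\kappa D/2}/\omega.$$
Let $\ell$ be the length of the lifted interval $x_k(J)$ divided by $d$. Then
\begin{equation}\label{length}
|J|\,e^{\kappa D/2}\le d\,\omega\ell.
\end{equation}

One \emph{step} replaces each cell by its children. First cut $J$ where $x_k$ meets the boundary of a zone. This gives at most $2\ell+3$ pieces outside the zones and at most $2\ell+4$ inside.
\begin{itemize}
\item An outside piece becomes a cell with time $k+1$, depth $D$ and weight $\omega/\inf|x_{k+1}'/x_k'|$. By (P3), this ratio exceeds $8$ and is constant on the piece up to a factor $1+o(1)$.
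\item To an inside piece we apply Lemma~\ref{bind}, and we discard the remainder. An interval of depth $j$ and duration $\tau$ becomes a cell with time $k+\tau$, depth $D+j$ and weight $\omega e^{-\kappa j/2}$. It has $\ell\le1$.
\end{itemize}
The value of $j_1$ will be specified in each application.

Start with one cell of time $k_1$ and depth $0$. Let $X_i=\sum\omega\ell$ and $Z_i=\sum\omega$, summed over the cells after $i$ steps. Since $6\sum_{j\ge j_0}e^{-\kappa j/2}=o(1)$,
\begin{equation}\label{LY}
X_{i+1}\le X_i+o(1)(X_i+Z_i),\qquad Z_{i+1}\le X_i+\tfrac12Z_i.
\end{equation}
Consequently,
\begin{equation}\label{mass}
X_i+Z_i\le Ce^{o(i)}(X_0+Z_0).
\end{equation}
A step discards from a cell a set of measure at most
\begin{equation}\label{discard}
C\omega(\ell+1)e^{-j_1}.
\end{equation}
Finally, on a cell obtained after $i$ steps,
\begin{equation}\label{loss}
\frac{|x_k'|}{S_k}\ge\frac{|x_{k_1}'|}{S_{k_1}}\,K^{-2D}e^{-o(i)},\qquad i\le k-k_1\le i+2D.
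\end{equation}
Indeed, a step outside the zones changes $|x_k'|/S_k$ by a factor $1+o(1)$. A return increases $|x_k'|$ and multiplies $S_k$ by at most $K^{2j}$.

\subsection{Exclusion of parameters}

\begin{theorem}\label{excl}
For suitable $M$ and $\gamma$ and for large $d$, all $a\in A$ outside a set of measure $C\ln^6d$ satisfy $(G_N)$ for every $N$.
\end{theorem}
\begin{proof}
For $N>\ln^2d$, let $\mathcal E_N$ be the set of parameters that satisfy $(G_{N-1})$ but not $(G_N)$. Put
$$\kappa_1=\frac{\kappa}{8\ln K},\qquad\delta=\frac{\kappa_1}6,\qquad q=\lceil N/\sqrt d\,\rceil,\qquad r=\lceil\delta N\rceil.$$
By Lemma~\ref{start}, it suffices to show that the outer measure of $\mathcal E_N$ is at most $e^{-\kappa_1\gamma N/3}$. We will use that $d^{Cq}=e^{o(N)}$ and $K^{CN}b^{q/5}=o(1)$. For each $a\in\mathcal E_N$, choose a critical pair of order $q$ whose value has $L_N>\gamma N$. This value has $L_k\le\gamma k$ for $k<N$.

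1. \emph{The chosen values lie near a few curves.} We construct $e^{o(N)}$ curves
$$\zeta(a)=P_a\bigl(x(a),\Gamma(a,x(a))\bigr)$$
such that each chosen value is within $b^{q/5}$ of one of them, at the same parameter. They will satisfy $|\Gamma_a|\le d^4$ and
\begin{equation}\label{curves}
\begin{gathered}
|x'|+|\zeta'|\le e^{o(N)},\qquad x(a)=o_i(a)+o(1),\\
|V_j|\le K^jb^{q/2}\quad(j\ge2q).
\end{gathered}
\end{equation}
Here $V_j$ is defined as in Lemma~\ref{fold} and evaluated at $x(a)$. For $q=1$, take $\Gamma=0$ and $x(a)=o_i(a)$.

Let $q\ge2$. By (P1), the image of a set of diameter $e_0$ under $(a,z)\mapsto(a,P_az)$ splits into at most $d^3$ sets of diameter $e_0/d$. The point $z_{-q}$ in the past of a chosen pair has $(M-1)q$ further preimages. So the points $(a,z_{-q})$ fall into at most $d^{3Mq}$ groups of diameter at most $4d^{-(M-1)q}$.

In each group take one member, with parameter $a_0$, and the sheet $\Gamma$ of its past of length $q$. Apply Lemma~\ref{fold} with $2q$ in place of $r$. At this member $|\Theta_{xx}|\ge1/C$, $|\pi U_p|\ge1$ and $|\Theta_x|\le K^{2q}b^{q/4}$. The $C^3$ bounds preserve the first two inequalities, up to a factor $2$, on a square of side $d^{-Cq}$ in the $(a,x)$-plane. Hence $\Theta_x=0$ defines $x(a)$ for $|a-a_0|\le d^{-C'q}$, and $|x'|\le d^{Cq}$. On this curve $\pi V_p=0$, so (\ref{wedge}) gives $|V_p|\le b^{q/2}$. This proves (\ref{curves}).

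The exponents $C_1,C,C'$ do not depend on $M$. We fix $M$ much larger than all of them. Then Lemma~\ref{sheet} applies to every other member $(\tilde a,\tilde z)$ of the group, and $(\tilde a,\pi\tilde z)$ lies well inside the square. We get $|\Theta_x(\tilde a,\pi\tilde z)|\le K^{Cq}b^{q/4}$. Hence $|\pi\tilde z-x(\tilde a)|\le K^{Cq}b^{q/4}$, which gives the required closeness.

2. \emph{Derivatives in the parameter.} Fix one curve and a parameter $a_*\in\mathcal E_N$ assigned to it. Put
$$J=\{a:|a-a_*|\le e^{-2\gamma r}/S_r\},$$
where $S_r$ belongs to the value chosen for $a_*$. By (\ref{move}), $\zeta(a)$ is $r$-good on $J$, and $|U_j|,S_j$ vary by factors $1+o(1)$ for $j\le r$. For $z_j(a)=P_a^j\zeta(a)$ we have $z_j'=x'(a)V_j+Y_j$, where
\begin{equation}\label{Y}
Y_j=DP^j(z_0)Y_0+\sum_{l=1}^jDP^{j-l}(z_l)\,\partial_aP(z_{l-1})
\end{equation}
and $Y_0=((\partial_aF)(o_i),0)+o(1)$. By (\ref{curves}), $x'(a)V_j=o(1)$ for $2q\le j\le N$.

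The first $j_0$ iterates avoid the zones. By (P3), $Y_{j_0}=\varsigma U_{j_0}+O(b^{1/2})$, where $Q/4-Q/7-o(1)\le|\varsigma|\le C$. By Lemma~\ref{aval}, the terms of (\ref{Y}) with $l>j_0$ sum to $o(1)|U_j|$ for $j\le r$. Thus
$$|z_j'|\asymp|U_j|\qquad(r/4\le j\le r).$$
Let $k_1\ge r/2$ maximize $|U_j|$ at $a_*$ over $j\le r$, and let $k_0=\lceil r/4\rceil$. Then $J$ satisfies the conditions for a cell with time $k_1$, depth $0$, $\ell\le1$ and
\begin{equation}\label{weight}
\omega=Ce^{\gamma r}/S_r\le Ce^{3\gamma r}|J|.
\end{equation}

3. \emph{Subdivision.} We subdivide $J$ as in Section~4.4, with the zones of $a_*$ and $j_1=\lceil\gamma N\rceil$. We must check that the variation of $a$ does no harm. We have $|a-a_*|\le4^{-r}$, and $|x_k'|\ge3^r$ on every cell. So the estimates for steps outside the zones remain valid.

For a return at time $k$, put $m=\lceil Mj_1/\Delta\rceil$; then $m\le\min\{j_1,k-k_0\}$. Freeze the parameter by setting $\hat z_l(a)=P_{a_*}^{l-k+m}z_{k-m}(a)$. For $k-m\le l\le k+2j_1$,
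$$|\hat z_l-z_l|+|\hat z_l'-z_l'|/|x_k'|\le K^{Cj_1}3^{-r}.$$
We fix $\gamma$ so small, in terms of $\delta$ and $K$, that the right side is at most $2^{-r}$. Lemma~\ref{bind} applies to $\hat z_k$, because $a_*$ satisfies $(G_{N-1})$. Its conclusions pass to $z_k$, with $e^{\kappa j}$ in place of $2e^{\kappa j}$ and with the other bounds doubled. Section~4.4 used no more than this. So (\ref{length})--(\ref{loss}) hold.

4. \emph{Bad parameters have a large depth.} Let $a\in J\cap\mathcal E_N$ be assigned to our curve. Then $\zeta(a)$ is $(N-1)$-good and $|U_N|\le Ce^{-\gamma N}S_N$. By (\ref{Y}) and Lemma~\ref{aval}, $|z_N'|\le Ce^{-\gamma N}S_N$. It follows that $|z_k'|\le Ce^{-\gamma N}S_k$ for all $k\ge N$.

Suppose that $a$ survives $N$ steps. Its cell has time $k\ge N$, and by (\ref{loss})
$$|z_k'|\ge C^{-1}e^{-\gamma r-o(N)}K^{-2D}S_k.$$
Hence $D\ge\gamma N/(4\ln K)$, that is, $\kappa D/2\ge\kappa_1\gamma N$. By (\ref{length}), (\ref{mass}), (\ref{discard}) and (\ref{weight}), such cells and all the remainders have total length at most
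$$|J|\exp\bigl(3\gamma\delta N-\kappa_1\gamma N+o(N)\bigr)=|J|\exp\bigl(-\kappa_1\gamma N/2+o(N)\bigr).$$
By the Vitali covering lemma, the parameters assigned to the curve are covered by intervals $J$ of total length at most $Cd$. Summation over these intervals and over the $e^{o(N)}$ curves completes the proof.
\end{proof}

\subsection{Statistics of the bursts and stable windows}

\begin{proof}[Proof of Theorem~\ref{main}]
Statement 1 follows from Theorem~\ref{return} and (\ref{init}). Let $B_\lambda$ correspond to the parameters retained in Theorem~\ref{excl}. Since $a=c_0d(1+\beta)$, we have $|B\setminus B_\lambda|\le C\lambda^{-1}\ln^6\lambda$. Fix $\beta\in B_\lambda$.

1. Subdivide the curve (\ref{init}) with $k_0=k_1=0$ and $\omega=2/\lambda$. For a cell of time $k$, take $j_1=\max\{\Delta,\lfloor k\Delta/M\rfloor\}$, so that Lemma~\ref{bind} has the past it needs. By (\ref{mass}) and (\ref{discard}), the total discarded measure is at most $Ce^{-\Delta}\le e^{-\sqrt\lambda/C}$. By (\ref{length}), (\ref{mass}) and the Borel--Cantelli lemma, almost every remaining $s$ satisfies
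$$\limsup_{i\to\infty}D_i(s)/i=o(1),$$
where $D_i(s)$ is the depth of its cell after $i$ steps. So the times of its cells have lower density $1-o(1)$. The ratio $|z_k'|/S_k$ does not increase with $k$, and (\ref{loss}) gives
\begin{equation}\label{exp}
\limsup_{k\to\infty}\frac1k\Bigl|\ln\frac{|z_k'|}{S_k}\Bigr|=o(1).
\end{equation}

2. Let $\mathcal O\subset\mathbb R/\mathbb Z$ be a finite union of open arcs with rational ends, with $0<|\mathcal O|<1$. Fix an integer $N_1$ and a residue modulo $N_1$. Before each step with this residue, cut the cells also where $x_k/d$ meets $\partial\mathcal O$. Mark the pieces over $\mathcal O$ and divide their weights by $|\mathcal O|$. This changes $(X,Z)$ into at most $(2X+Z,\ C_{\mathcal O}(X+Z))$.

The children of a refined cell are its intersections with the original children, with the same factors for the weights. Hence (\ref{LY}) still holds and nothing more is discarded. A marking followed by $N_1$ steps multiplies $X+Z$ by at most $6+2^{-N_1}C_{\mathcal O}+o(1)$. This is less than $7$ if first $N_1$ and then $\lambda$ are large.

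Now apply (\ref{length}) and the Borel--Cantelli lemma. For almost every remaining $s$, the upper proportion of markings at which $s$ is marked is at most $\ln8/\ln(1/|\mathcal O|)$. We take all residues and use step 1. For $\lambda\ge\lambda(\mathcal O)$ we obtain
\begin{equation}\label{freq}
\limsup_{m\to\infty}\frac1m\,\#\{k<m:x_k/d\in\mathcal O\}\le\frac3{\ln(1/|\mathcal O|)}+o(1).
\end{equation}
There are countably many sets $\mathcal O$, so we may remove all these null sets at once.

3. Suppose that statement 2(b) fails for the values of $s$ that remain. Then there are sequences $\lambda_l\to\infty$ and $c_l\to c$, and limit points $\nu_l$ of the empirical measures of $x_k/d$, which stay away from $\mu_{c_l}$. We have used that the phases of the bursts differ from the points $x_k/d$ by $O(1/\lambda)$. We may assume that $\nu_l\to\nu_\infty$.

By Theorem~\ref{return}, $\nu_\infty$ is $R_c$-invariant. By (\ref{freq}), $\nu_\infty(\mathcal O)\le3/\ln(1/|\mathcal O|)$ for all $\mathcal O$. So $\nu_\infty$ vanishes on compact null sets and is absolutely continuous. Lemma~\ref{acim} gives $\nu_\infty=\mu_c=\lim\mu_{c_l}$, a contradiction.

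4. By 2(b), (P3) and the bound on the density of $\mu_c$, the lower and upper limits of $k^{-1}\ln S_k$ equal $\int\ln|R_c'|\,d\mu_c+o(1)$. By (\ref{exp}), the same holds for $k^{-1}\ln|z_k'|$. The lower and upper mean return times equal $T^*\int W_c\,d\mu_c+o(1)$.

Differentiate (\ref{coord}) in $s$ at the $k$th return time $t'$. This gives
$$\partial_sw(t'+\tau)=(1+o(1))x_k'+y_k'(\tau),\qquad y_k'(0)=0.$$
So the maximum of $|\partial_s\ln v|=|\partial_sw|$ over $[t'-h,t']$ is comparable with $|z_k'|$. Over a bounded time, the linearized equation increases this maximum by a factor bounded in terms of $\lambda$. We apply this from a return to a time $t$, and from $t$ to the next return. Statement 2(a) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
By (\ref{F}), $F_a(o_1)-o_1=-an(n+1)/2+O(1)$. Hence there is $a_0$, within $O(1)$ of the given value of $cd$, at which $o_1$ is a fixed point of $F_{a_0}$ modulo $d$. Put $\rho_*=1/(8K)$ and let $|a-a_0|\le\rho_*^2$. On the box $|x-o_1(a_0)|\le\rho_*$, $|y|\le1$, we have
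$$|F_a'|\le1/4,\qquad|F_a(x)-o_1(a_0)|\le\rho_*/4.$$
By (P1), $P_a$ is a contraction of this box. Its fixed point gives an exponentially stable periodic solution. The curve (\ref{init}) winds around the circle, since $d<\lambda/2$ for small $\varepsilon_0$. So it lies in the box for a set of $s$ of measure at least $1/(C\lambda)$. For these $s$ the limits in 2(a) are negative.
\end{proof}

\section{Conclusion}

Under the conditions of Theorem~\ref{main}, an arbitrarily small positive mean growth rate turns the fading neurooscillator into a chaotic burster, once $\lambda$ is large enough. The feedback is monotone and the driving neuron is periodic, so the chaos is produced by the connection. For most $\beta$, the Lyapunov exponent and the burst statistics are asymptotically those of the map (\ref{R}). Theorem~\ref{sharp} shows that the set of parameters where this fails can have measure at least of order $1/\lambda$.

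Several questions remain open. For fixed $\lambda$ we bound the lower and upper limits of the time averages. We do not prove that they coincide, and we do not construct an SRB measure. The exceptional set of initial data is smaller than any power of $1/\lambda$, but we do not prove that it is null. The case $\eta=\eta_0$ with a bounded positive drift, the delays $h<T^*$ and $h\in T^*\mathbb Z$, and weaker feedback lie outside our theorems.

\end{document}
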